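\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\IND}{\mathbf{1}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calL}{\mathcal{L}}

\begin{document}
\title{On False Alarms in Correlation Detection\\ by Counting Local Decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
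Tamir's detector declares two $n\times d$ Gaussian databases correlated when many pairs of rows have a normalized inner product above a threshold $\theta$. We ask how its false alarms occur and how rare they are. We find the exact exponent of the false-alarm probability, with no restriction on the growth of $d$. If the local false-alarm probability is polynomial in $n$ and polynomially smaller than $1/n$, there is a phase transition at $d\asymp n\log n$. Above it, the count has a Poisson tail. Below it, a false alarm is caused by one almost full block of the table of local decisions. For fixed $\theta$ and a count threshold $m\asymp n$, the exponent is asymptotic to $\sqrt m\,(d\log\frac1{1-\theta}-\log n)$, which contradicts a previously stated bound. Cleaning the table before counting raises the exponent from order $d\sqrt n$ to order $dn$, and makes it optimal among all tests with vanishing type-II error. Our method also extends the Chatterjee--Harel upper-tail rate for the edge count of a sparse random geometric graph from fixed to growing dimension.
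\end{abstract}

\section{Introduction}

Two Gaussian databases with $n$ rows and $d$ features are either independent, or correlated after an unknown permutation of the rows. Tamir \cite{Tamir} proposed to decide between these cases by drawing an $n\times n$ table, marking a cell with a dot when the two rows are strongly correlated, and counting the dots. If the databases are accepted as correlated, his algorithm cleans the table: it erases every dot that shares a row or a column with another dot. What remains is the estimated partial alignment.

Under independence, the dots are pairwise independent, but a false alarm is a large deviation, which pairwise independence does not govern. The main technical effort of \cite{Tamir} is a moment bound for this event. Here we ask what the table looks like when a false alarm occurs, and what the true probability is. Our contributions are the following.
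\begin{enumerate}
\item Two mechanisms compete: scattered dots, and a small group of rows that point in roughly the same direction. We show that the cheaper one always gives the order of the exponent, and gives the exact constant when their costs have different orders. When the second is much cheaper, the excess dots form one almost full block (Theorem \ref{thm:main}).
\item In the range that is relevant to detection, we also find the exact constant inside the critical window (Theorem \ref{thm:window}).
\item Counting after cleaning, rather than before it, removes the second mechanism and yields an optimal exponent (Theorem \ref{thm:clean}).
\item We obtain the upper-tail rate for the number of edges of a sparse spherical random geometric graph in growing dimension (Corollary \ref{cor:rgg}).
\end{enumerate}

\subsection{Related Work}

Alignment of Gaussian databases was studied by Dai, Cullina, and Kiyavash \cite{DCK}, and correlation detection by K and Nazer \cite{KN}. Besides \cite{Tamir}, count tests appear in \cite{EH,PH}, where the goal is to find conditions under which both error probabilities vanish.

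Under independence, the table is a bipartite random geometric graph, and the closest results come from that literature. Chatterjee and Harel \cite{CH} found the upper-tail rate of the edge count on a torus of fixed dimension, and showed that the excess edges form a clique. Deka, Luo, and Wu \cite{DLW} treated spheres of growing dimension at a fixed edge density, and found the exponent $\min\{n^2,n\sqrt d\}$ up to constant factors. Like us, they use spherical rearrangement and bias one coordinate of the points. We know of no earlier sharp constant in growing dimension. General inequalities for $U$-statistics \cite{GLZ} give stretched-exponential upper bounds, but do not capture the dependence on $d$ found here. A competition between Poisson and localized tails is also known for subgraph counts in Erd\H{o}s--R\'enyi graphs \cite{HMS}.

Our proof reveals some of the points in order to make the others almost pairwise independent. This idea is due to Montanari \cite{Mon} and to Raghavendra and Tan \cite{RT}, and it was applied to mean-field approximation in \cite{JKR}. We combine it with the rearrangement inequality of \cite{BT} and a sharp estimate for pairs of caps.

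\subsection{Outline}

Section \ref{sec:not} fixes notation, and Section \ref{sec:set} formulates the problem. Section \ref{sec:main} states the main results. Section \ref{sec:clean} treats the cleaned count, and Section \ref{sec:rgg} treats random geometric graphs. Section \ref{sec:comp} compares the results with \cite{Tamir}. The proofs are in the Appendixes.

\section{Notation Conventions}\label{sec:not}

Vectors are written in bold face, logarithms are natural, and $x_+=\max\{x,0\}$. Limits are taken as $n\to\infty$, and parameters may depend on $n$ unless they are called fixed. We write $x\sim y$ if $x/y\to1$, and $x\asymp y$ if $x/y$ is bounded away from $0$ and $\infty$. The letters $c,C$ denote positive constants that may change between occurrences. Relative entropy is denoted by $\KL$, and $\sigma$ is the uniform probability measure on the unit sphere of $\mathbb{R}^d$. The cap of height $s$ is $\{\bx:x_1\ge s\}$, and its measure is $Q(d,s)$. Finally,
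\[
H(x,y)=x\log\frac xy-x+y .
\]

\section{Settings, Problem Formulation, and Prior Work}\label{sec:set}

\subsection{Settings and Problem Formulation}

Let $d\ge2$. Under the null hypothesis, with law $\pr_0$, the vectors $\bX_1,\dots,\bX_n,\bY_1,\dots,\bY_n$ are IID standard Gaussian in $\mathbb{R}^d$. Under the alternative, there is an unknown permutation $\pi$ such that the pairs $(\bX_i,\bY_{\pi(i)})$ are independent, and each consists of $d$ independent pairs of standard Gaussians with correlation $\rho\in(0,1)$. For a test, $P_{\rm FA}$ is the type-I error probability and $P_{\rm MD}$ is the type-II error probability, maximized over $\pi$.

Put $\bU_i=\bX_i/\|\bX_i\|$ and $\bV_j=\bY_j/\|\bY_j\|$. Given $\theta\in(0,1)$, call the cell $(i,j)$ a \emph{dot} if $\bU_i^\tr\bV_j\ge\theta$. Let $N$ be the number of dots, let $P$ be the probability that a matched pair gives a dot, and write
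\[
Q=Q(d,\theta),\qquad L=\log(1/Q),\qquad \mu=\E_0N=n^2Q .
\]
The detector of \cite{Tamir} accepts the alternative when $N\ge\beta nP$, where $\beta\in(0,1)$. We consider a general threshold $m$ and study the exponent
\[
R=-\log\pr_0\{N\ge m\}.
\]
Our only standing assumption is that, for some fixed $\delta>0$,
\begin{equation}\label{ass}
m\to\infty,\qquad m=o(n^2),\qquad m\ge(1+\delta)\mu .
\end{equation}
It implies that $L\to\infty$.

\subsection{Prior Work}

The test of \cite{KN} compares $\sum_{i,j}\bX_i^\tr\bY_j$ with $\sqrt x\,dn/2$, where $0<x<4\rho^2$. It satisfies $P_{\rm FA}\le\exp\{-\frac d2G(x)\}$, with
\[
G(x)=\sqrt{1+x}-1-\log\frac{1+\sqrt{1+x}}2 .
\]
For the count test with $m=\beta nP$, the bound stated in \cite[Theorem 1]{Tamir} is
\begin{equation}\label{old}
P_{\rm FA}\le\inf_{j\ge1}\frac{j(j+1)\mathsf B(j)\max\{\mu,\mu^j\}}{m^j},
\qquad \mathsf B(j)=\sum_{i=1}^j\mathsf S(j,i)\frac{j^{2i}}{i!},
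\end{equation}
where $\mathsf S(j,i)$ are the Stirling numbers of the second kind. We return to it in Section \ref{sec:comp}.

\section{False Alarms of the Count Test}\label{sec:main}

\subsection{Two Mechanisms}

If the dots were independent, the exponent would be asymptotic to
\[
\Pi=H(m,\mu).
\]
Alternatively, $k=\sqrt{m-\mu}$ vectors from each database may fall in a cap of height about $\sqrt\theta$, and supply the $k^2$ missing dots. The cost of this event is about
\[
\Gamma=2k\log\frac{k}{n\,Q(d,\sqrt\theta)} .
\]

\subsection{Theoretical Guarantees}

\begin{theorem}[False-alarm exponent]\label{thm:main}
Assume \eqref{ass}. Then $R\asymp\min\{\Pi,\Gamma\}$. Moreover:
\begin{enumerate}
\item If $\Pi=o(\Gamma)$, then $R\sim\Pi$.
\item If $\Gamma=o(\Pi)$, then $R\sim\Gamma$.
\item Let $\Gamma=o(\Pi)$ and fix $\eps_0>0$. Conditionally on $N\ge m$, with $\pr_0$-probability tending to one, there are sets $\calI$ of rows and $\calJ$ of columns such that $\calI\times\calJ$ has at most $(1+\eps_0)(m-\mu)$ cells and at least $(1-\eps_0)(m-\mu)$ dots.
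\end{enumerate}
\end{theorem}

Theorem \ref{thm:main} is proved in Appendix A. The next result, proved in Appendix C, concerns the case where the two costs are comparable.

\begin{theorem}[Critical window]\label{thm:window}
Assume \eqref{ass}, $n=O(m)$, $\log(m/\mu)\asymp L$, and $\Pi\asymp\Gamma$. Then
\[
R\sim\min\Big\{\Pi,\ \frac d2\,G(4m\theta^2)\Big\}.
\]
\end{theorem}

For the detector itself we obtain the following; see Appendix E.

\begin{corollary}\label{cor:det}
Let $m=\beta nP$, with $\beta P$ bounded away from zero.
\begin{enumerate}
\item If $\theta$ tends to a limit in $(0,1)$ and $nQ\to0$, then
$-\log P_{\rm FA}\sim\sqrt m\,\big(d\log\frac1{1-\theta}-\log n\big)$.
\item If $Q=n^{-\tau+o(1)}$ for a fixed $\tau>1$, then
\[
-\log P_{\rm FA}\sim
\begin{cases}
\sqrt m\,\big((d-1)\log\frac1{1-\theta}-\log n\big), & d=O(\log n),\\[2pt]
\sqrt{2\tau md\log n}, & \log n\ll d\ll n\log n,\\[2pt]
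\min\big\{(\tau-1)m\log n,\ \frac d2G\big(\frac{8\tau m\log n}{d}\big)\big\}, & d\asymp n\log n,\\[2pt]
(\tau-1)m\log n, & d\gg n\log n.
\end{cases}
\]
\end{enumerate}
\end{corollary}

\subsection*{Discussion}

The height $\sqrt\theta$ is not the one suggested by fixed-dimensional theory. The largest cap in which every pair gives a dot has height $\sqrt{(1+\theta)/2}$. In high dimension, two random points of a cap of height $s$ have an inner product close to $s^2$, so a height slightly above $\sqrt\theta$ already makes almost every pair a dot. The smaller cap would give the wrong constant for fixed $\theta$, and the wrong order when $\theta\to0$.

The function $G$ in Theorem \ref{thm:window} is that of the sum test. In the window, the localized way to fool the count test is to fool the sum test on $\sqrt m$ rows of each database.

When $\Pi\asymp\Gamma$ and the other assumptions of Theorem \ref{thm:window} fail, we determine $R$ only up to a constant factor.

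\section{Improved Detection by Cleaning First}\label{sec:clean}

The false alarms of Theorem \ref{thm:main}(3) consist of dots that share rows and columns, and such dots are erased by cleaning. Let $N^\circ$ be the number of dots that are alone in both their row and their column. It is computed from the table in $O(n^2)$ steps. The following result has an elementary proof, given in Appendix D.

\begin{theorem}[The cleaned count]\label{thm:clean}
For all $n,d,\theta$ and every integer $m\ge1$, we have $\pr_0\{N^\circ\ge m\}\le(e\mu/m)^m$.

Fix $\rho\in(0,1)$ and $\delta>0$, and assume that $\mathsf I=-\frac d2\log(1-\rho^2)\ge(1+\delta)\log n$. There are $\theta\to\rho$ and $m\sim n$ for which the test $\IND\{N^\circ\ge m\}$ satisfies
\[
P_{\rm MD}\to0,\qquad-\log P_{\rm FA}\sim n(\mathsf I-\log n).
\]
Every test with $P_{\rm MD}\to0$ satisfies $-\log P_{\rm FA}\le(1+o(1))\,n(\mathsf I-\log n)$.
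\end{theorem}

\section{Random Geometric Graphs}\label{sec:rgg}

Take $n$ IID points with law $\sigma$, and join two of them if their inner product is at least $\theta$. Let $N'$ be the number of edges, and let $\mu'=\binom n2Q$. The next result is proved in Appendix E.

\begin{corollary}\label{cor:rgg}
Let $d\ge2$ be arbitrary, let $Q\to0$ and $\mu'\to\infty$, and fix $\delta>0$. Put
\[
k'=\sqrt{2\delta\mu'},\qquad\Gamma'=k'\log\frac{k'}{n\,Q(d,\sqrt\theta)},\qquad R'=-\log\pr\{N'\ge(1+\delta)\mu'\}.
\]
Then $R'\asymp\min\{\mu',\Gamma'\}$, and $R'\sim\Gamma'$ whenever $\Gamma'=o(\mu')$.
\end{corollary}

For fixed $d$ we have $\Gamma'\sim\frac12\sqrt{2\delta\mu'}\,L$, the rate found on the torus in \cite{CH}. For $L\ll d\ll\mu'/L$, the corollary gives
\[
R'\sim\sqrt{\delta\mu' dL}.
\]
At constant average degree, the graph is close in total variation to an Erd\H{o}s--R\'enyi graph once $d$ exceeds a power of $\log n$ \cite{LMSY}. Its upper tail nevertheless remains much heavier for all $d\ll n/\log n$.

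\section{Comparison with a Previous Work}\label{sec:comp}

The bound \eqref{old}, as stated in the version of \cite{Tamir} that we cite, fails for large $n$. Fix $\beta$ and $\theta<\rho$, and take $d=\lceil C\log n\rceil$ with $C$ so large that $\mu\le1$. Then $m\sim\beta n$. Since $\mathsf S(j,i)\le j^j/i!$, we have $\mathsf B(j)\le(e^2j)^j$. The choice $j=\lfloor m/e^3\rfloor$ in \eqref{old} would therefore give $P_{\rm FA}\le e^{-cn}$. However, placing $\lceil\sqrt m\rceil$ vectors of each database in one cap already shows that
\[
P_{\rm FA}\ge Q\big(d,\sqrt{(1+\theta)/2}\big)^{2\lceil\sqrt m\rceil}=e^{-O(\sqrt n\log n)}.
\]
The discrepancy arises in \cite[Appendix B]{Tamir}, where ordered tuples of distinct cells are counted as unordered edge sets.

The qualitative conclusion of \cite{Tamir}, that counting can beat summing, is confirmed. In the setting of Theorem \ref{thm:clean}, with the thresholds given there, the exponents are as follows.
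\begin{center}
\begin{tabular}{ll}
\hline
Statistic & $-\log P_{\rm FA}$\\
\hline
Sum of inner products (bound of \cite{KN}) & of order $d$\\
Dots before cleaning & $\sim\sqrt n\,\big(d\log\frac1{1-\rho}-\log n\big)$\\
Dots after cleaning (optimal) & $\sim n\,\big(\frac d2\log\frac1{1-\rho^2}-\log n\big)$\\[2pt]
\hline
\end{tabular}
\end{center}

\section*{Appendix A - Proof of Theorem \ref{thm:main}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\subsection*{Preliminaries}

It suffices to prove each claim along a further subsequence of any given subsequence. We therefore assume that $\theta\to\theta_*\in[0,1]$, and that $m/\mu$, $\log(m/\mu)/L$, and $\Gamma/n$ have limits in $[0,\infty]$. Constants may depend on the sequence, and inequalities are meant for large $n$. Put
\[
A(s)=-\frac{d-1}2\log(1-s^2),\qquad \ell=\log\frac nk,\qquad \kappa=-\log Q(d,\sqrt\theta)-\ell ,
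\]
so that $\Gamma=2k\kappa$.

Let $W$ be one coordinate of a point with law $\sigma$. Its density is proportional to $(1-z^2)^{(d-3)/2}$, and the substitution $z^2=s^2+(1-s^2)w^2$ gives, for $0<s<1$,
\[
Q(d,s)=\frac12e^{-A(s)}\,\E\left[\frac{|W|}{\sqrt{s^2+(1-s^2)W^2}}\right].
\]
The fraction lies between $|W|/(s+|W|)$ and $1$. Since $\E W^2=1/d$ and $\E W^4\le3/d^2$, the Paley--Zygmund inequality yields
\begin{equation}\label{cap1}
\frac{c\,e^{-A(s)}}{1+s\sqrt d}\le Q(d,s)\le\frac12e^{-A(s)}.
\end{equation}
As $d\to\infty$, $\sqrt d\,W$ is asymptotically standard Gaussian and uniformly integrable, so
\begin{equation}\label{cap2}
Q(d,s)\sim\frac{e^{-A(s)}}{s\sqrt{2\pi d}}\qquad\text{whenever }s\sqrt d\to\infty .
\end{equation}
Since $ds^2\le4A(s)$, \eqref{cap1} shows that $-\log Q(d,s)\sim A(s)$ whenever either side diverges. Thus
\begin{equation}\label{LA}
L\sim A(\theta),\qquad\kappa+\ell\sim A(\sqrt\theta).
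\end{equation}
In particular, $d\theta^2\asymp L\to\infty$ if $\theta_*<1$.

By \eqref{ass}, $k^2\asymp m$ and $k^2\ge\delta n^2Q$. Also, $\kappa\ge L-\ell$ and $A(\theta)\le\theta A(\sqrt\theta)\le2A(\theta)$. Hence
\begin{equation}\label{orders}
0\le\ell\le\frac L2+O(1)\le\kappa+O(1),\qquad\kappa\asymp\frac L\theta,\qquad Q\le\frac\mu m\asymp Qe^{2\ell}.
\end{equation}
The function $H$ is homogeneous of degree one. On $\{x\ge y\}$ it increases in $x$ and decreases in $y$. By \eqref{ass},
\[
\Pi\asymp m\log(m/\mu)\ge cm,\qquad H\big((1+o(1))m,(1+o(1))\mu\big)\sim\Pi .
\]

We use two more facts. If $d\ge3$ and $\bU,\bV$ are independent and uniform on two caps centered on the first axis, with first coordinates $U,V$, then
\begin{equation}\label{dec}
\bU^\tr\bV=UV+\sqrt{(1-U^2)(1-V^2)}\;W',
\end{equation}
where $W'$ is independent of $(U,V)$ and is distributed as $W$ in dimension $d-1$. Finally, for any law $\pr'$ and event $\calE$, data processing gives
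\begin{equation}\label{com}
\pr'(\calE)\log\frac1{\pr_0(\calE)}\le\KL(\pr'\|\pr_0)+\log2 .
\end{equation}

\subsection*{Constructing False Alarms}

We first show that $R\le(1+o(1))\Gamma$. Fix $\eps\in(0,1)$, define $s$ by $1-s^2=(1-\theta)^{1+\eps}$, and put $r=(1+\eps)k/n$. Under $\pr'$, each of the $2n$ unit vectors is independently selected with probability $r$. A selected vector is uniform on the cap of height $s$, and any other vector has law $\sigma$.

Write $Q_s=Q(d,s)$. We have $r/Q_s\ge e^\kappa\to\infty$. Since $A(s)=(1+\eps)A(\sqrt\theta)$, \eqref{LA} and \eqref{orders} give $\log(r/Q_s)\le(1+2\eps+o(1))\kappa$. Therefore
\[
\KL(\pr'\|\pr_0)\le2n(r+Q_s)\log(1+r/Q_s)\le(1+\eps)(1+2\eps+o(1))\Gamma .
\]
Two selected vectors give a dot with probability tending to one. If $\theta_*=1$, their inner product is at least $2s^2-1\ge\theta$. If $\theta_*<1$, it is at least $s^2-|W'|$ by \eqref{dec}, where $s^2-\theta\ge\eps\theta(1-\theta)$ and $\E W'^2=o(\theta^2)$. So the selected vectors give $(1+\eps)^2k^2+o(m)$ dots, with probability tending to one.

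Given the selection, the dots among unselected vectors are pairwise independent. By Chebyshev's inequality, they number $\mu+o(m)$ with probability tending to one. Hence $\pr'\{N\ge m\}\to1$. Apply \eqref{com} and let $\eps\to0$.

Next we show that $R\le(1+o(1))\Pi$. Let
\[
\omega=\sqrt{\min\{n,m\}},\qquad b=\lceil\omega n/m\rceil,\qquad J=\lfloor n/b\rfloor,\qquad t=\lceil m/J\rceil .
\]
Then $Jb\sim n$, $t\to\infty$, $Jt\sim m$, and $bQ\le t/n\to0$. Form $J$ disjoint groups of $b$ columns, and let $N_1$ be the number of dots in the first group. The groups are IID given the $\bU_i$, so Jensen's inequality gives
\[
\pr_0\{N\ge m\}\ge\pr_0\{N_1\ge t\}^J .
\]
The set of points that give a dot with at least one of $\bV_1,\dots,\bV_b$ has measure at most $bQ$, and expected measure $1-(1-Q)^b\sim bQ$. With probability at least $1/2$, its measure is therefore at least some deterministic $\varrho\sim bQ$. Conditioning on these columns and using Stirling's formula,
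\[
\pr_0\{N_1\ge t\}\ge\frac12\binom nt\varrho^t(1-\varrho)^n\ge\exp\{-H(t,n\varrho)-o(t)\}.
\]
Thus $R\le H(Jt,Jn\varrho)+o(m)\sim\Pi$.

\subsection*{Analysis of the Conditional Law}

For $u,v\ge0$, let $D(u,v)$ be the probability of a dot between independent uniform points of two concentric caps of measures $e^{-u}$ and $e^{-v}$. We use the following case of the spherical rearrangement inequality.

\begin{proposition}[\cite{BT}]\label{prop:BT}
If $\mathcal A,\mathcal B$ are subsets of the sphere with measures $e^{-u},e^{-v}$, then
\[
(\sigma\otimes\sigma)\{(\bx,\by)\in\mathcal A\times\mathcal B:\bx^\tr\by\ge\theta\}\le e^{-u-v}D(u,v).
\]
\end{proposition}

Put $w(u)=(u-\ell)_+$. For a fixed $\gamma\in(0,1)$, define
\[
\Delta_\gamma=\sup\{D(u,v):w(u)w(v)\le\gamma^2\kappa^2\}.
\]
The following lemma is proved in Appendix B.

\begin{lemma}\label{lem:geo}
\leavevmode
\begin{enumerate}
\item For every $\gamma\in(0,1)$ there is $c>0$ such that $\Delta_\gamma\le Q^c$.
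\item For every $\eps>0$ there is $\gamma\in(0,1)$ such that $\Delta_\gamma\le Q^{-\eps}\mu/m$.
\item Uniformly over $u,v\ge0$ with $w(u)w(v)\le\gamma^2\kappa^2$,
\[
D(u,v)\le(1+o(1))Q+\Delta_\gamma L^2\theta^2(u+2L)(v+2L).
\]
\end{enumerate}
\end{lemma}

Let $\calE\subseteq\{N\ge m\}$ be an event that depends on the table and is invariant under permutations of the rows and of the columns. Assume that $R_\calE=-\log\pr_0(\calE)=O(\Gamma)$. Let $\nu$ be the law of the unit vectors under $\pr_0(\cdot\,|\,\calE)$, and let $\|\cdot\|_\nu$ be the norm of $L^2(\nu)$.

For $0\le a,b<n$, put $Z=Z_{a,b}=(\bU_1,\dots,\bU_a,\bV_1,\dots,\bV_b)$. Since $\pr_0$ is a product law, the chain rule for mutual information gives
\begin{equation}\label{chain}
R_\calE=\KL(\nu\|\pr_0)\ge I_\nu(\bU_1,\dots,\bU_n;\bV_1,\dots,\bV_n)=\sum_{a,b=0}^{n-1}I_\nu(\bU_{a+1};\bV_{b+1}\,|\,Z_{a,b}).
\end{equation}

Fix $a,b$. Let $f$ and $g$ be the densities, relative to $\sigma$, of $\bU_{a+1}$ and $\bV_{b+1}$ given $Z$ under $\nu$. Set $f=g=1$ if $\pr_0(\calE|Z)=0$. Order the sphere by the value of $f$, breaking ties by the first coordinate, and define
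\[
\alpha(\bx)=-\log\sigma\{\bx':\bx'\succeq\bx\},\qquad\varphi(\bx)=w(\alpha(\bx)).
\]
Under $\sigma$, the function $\alpha$ is a standard exponential variable. Also,
\begin{equation}\label{level}
\sigma\{f>y\}=e^{-u}\quad\Longrightarrow\quad\alpha\ge u\ \text{ on }\{f>y\}.
\end{equation}
Define $\psi$ from $g$ as $\varphi$ was defined from $f$, and let
\[
S_1=\sum_{i>a}\varphi(\bU_i),\qquad S_2=\sum_{j>b}\psi(\bV_j),\qquad S=S_1+S_2 .
\]

Call a pair $(\bx,\by)$ \emph{heavy} if $\varphi(\bx)\psi(\by)>\gamma^2\kappa^2$. The number $M$ of heavy dots $(i,j)$ with $i>a$ and $j>b$ satisfies
\begin{equation}\label{heavy}
M\le\frac{S_1S_2}{\gamma^2\kappa^2}\le T,\qquad\text{where }T=k^2\Big(\frac S{\gamma\Gamma}\Big)^2 .
\end{equation}
Let $\calL$ be the set of pairs that give a dot and are not heavy. It depends on $Z$. Put
\[
p_{a,b}=\nu\{(\bU_{a+1},\bV_{b+1})\in\calL\},\qquad q_{a,b}=\E_\nu\iint_\calL f(\bx)g(\by)\,d\sigma(\bx)\,d\sigma(\by).
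\]
By the invariance of $\nu$,
\begin{equation}\label{pbound}
n^2p_{a,b}\ge m-\frac{n^2}{(n-a)(n-b)}\,\E_\nu M .
\end{equation}
By data processing, each term of \eqref{chain} is at least the binary relative entropy between $p_{a,b}$ and $q_{a,b}$, which is at least $H(p_{a,b},q_{a,b})\ge0$. Thus
\begin{equation}\label{master}
R_\calE\ge\sum_{a,b}H(p_{a,b},q_{a,b}).
\end{equation}

The next lemma says that conditionally independent vectors produce few dots in $\calL$ beyond the usual $\mu$. By \eqref{master}, any further such dots must be paid for in mutual information.

\begin{lemma}\label{lem:key}
Fix $\gamma,\eps\in(0,1)$. Uniformly over $a,b\le(1-\eps)n$,
\[
\|(S-R_\calE)_+\|_\nu=o(\Gamma),\qquad n^2q_{a,b}\le(1+o(1))\mu+mL^7\Delta_\gamma .
\]
\end{lemma}

\begin{proof}
Let $\lambda=1-\kappa^{-1/2}$. Under $\pr_0$ and given $Z$, the summands of $S$ are independent, and each has moment generating function $1+e^{-\ell}\lambda/(1-\lambda)$ at $\lambda$. So $\E_0e^{\lambda S}\le e^{2k\sqrt\kappa}$, and
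\[
\nu\{\lambda S>R_\calE+2k\sqrt\kappa+x\}\le e^{-x},\qquad x\ge0 .
\]
Hence $\|(S-R_\calE)_+\|_\nu\le\big((1-\lambda)R_\calE+2k\sqrt\kappa+\sqrt2\big)/\lambda=o(\Gamma)$.

For the second claim, take $h=0$ if $\Gamma/n$ has a positive limit, and take an arbitrary fixed $h>1$ if $\Gamma/n\to0$. Let $f_1=(f-h)_+$ and $g_1=(g-h)_+$, with integrals $\bar f_1$ and $\bar g_1$. We claim that
\begin{equation}\label{f1}
\|\bar f_1\|_\nu+\|\bar g_1\|_\nu=O(\Gamma/n).
\end{equation}
This is trivial if $h=0$. If $h>1$, put $R_Z=-\log\pr_0(\calE|Z)$. The inequality $x\log x-x+1\ge(x-h)_+\log h$ and superadditivity of relative entropy give
\[
(n-a)\,\bar f_1\log h\le(n-a)\int f\log f\,d\sigma\le R_Z .
\]
Moreover,
\[
\nu\{R_Z>R_\calE+x\}=e^{R_\calE}\,\E_0\big[e^{-R_Z}\IND\{R_Z>R_\calE+x\}\big]\le e^{-x},
\]
so $\|R_Z\|_\nu=O(\Gamma)$. The same argument applies to $g$, which proves \eqref{f1}.

We have $fg\le hg+hf_1+f_1g_1$, and every point gives a dot with a set of measure exactly $Q$. So the first two terms contribute at most $hQ(1+\bar f_1)$ to the integral over $\calL$.

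For the third term, write $f_1=\int_h^\infty\IND\{f>y\}\,dy$, and likewise for $g_1$. Consider level sets $\{f>y\}$ and $\{g>y'\}$ of measures $e^{-u}$ and $e^{-v}$. If their product meets $\calL$, then $w(u)w(v)\le\gamma^2\kappa^2$ by \eqref{level}, so Proposition \ref{prop:BT} and Lemma \ref{lem:geo}(3) apply. Also $u+2L\le\varphi+3L$ on $\{f>y\}$, since $\ell\le L$. Integrating over $y$ and $y'$ gives
\[
\iint_\calL f_1g_1\le(1+o(1))Q\,\bar f_1\bar g_1+\Delta_\gamma L^2\theta^2B_1B_2,
\]
where $B_1=\int f\varphi\,d\sigma+3L\bar f_1$ and $B_2=\int g\psi\,d\sigma+3L\bar g_1$.

Now $\int f\varphi\,d\sigma=\E_\nu[S_1|Z]/(n-a)$. By the first claim and \eqref{f1}, the norms $\|B_1\|_\nu$ and $\|B_2\|_\nu$ are $O(L\Gamma/n)$. Since $\theta\Gamma=O(kL)$ by \eqref{orders}, the Cauchy--Schwarz inequality gives $n^2L^2\theta^2\E_\nu[B_1B_2]=O(mL^6)$.

The remaining terms contribute at most $(1+o(1))\mu$ to $n^2q_{a,b}$ if $h=0$, and at most $(h+o(1))\mu$ if $h>1$. In the latter case $h$ is arbitrarily close to $1$.
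\end{proof}

We record one consequence. For fixed $\gamma\in(0,1)$ and $\eps\in(0,1/2)$,
\begin{equation}\label{star}
n^2p_{a,b}\ge\mu+\eps k^2\ \text{ for all }a,b\le\eps n\quad\Longrightarrow\quad R_\calE\ge c\,\Pi .
\end{equation}
Indeed, \eqref{master} and Lemmas \ref{lem:geo}(1) and \ref{lem:key} give, for some $c_0\in(0,1)$,
\[
R_\calE\ge\eps^2H\big(\mu+\eps k^2,\ (1+o(1))\mu+mQ^{c_0}\big).
\]
If $m/\mu$ is bounded, the ratio of the two arguments exceeds $1+c$, so the right-hand side is at least $cm\asymp\Pi$. If $m/\mu\to\infty$, the second argument is at most $3m(\mu/m)^{c_0}$, so the right-hand side is at least $cm\log(m/\mu)\asymp\Pi$.

\subsection*{The Order of $R$, and Part 2}

Take $\calE=\{N\ge m\}$, for which we have shown that $R=O(\Gamma)$. Fix $\eps\in(0,1/4)$, let $\gamma=1-\eps$, and suppose that $R\le(1-4\eps)\Gamma$ along a subsequence. For $a,b\le\eps n$, \eqref{heavy}, \eqref{pbound}, and Lemma \ref{lem:key} give
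\[
n^2p_{a,b}\ge m-k^2\,\frac{(1-4\eps)^2+o(1)}{(1-\eps)^4}\ge\mu+\eps k^2 .
\]
By \eqref{star}, $R\ge c\Pi$ along that subsequence. Hence $R\ge\min\{(1-4\eps)\Gamma,c\Pi\}$, with $c$ depending on $\eps$. Together with the two constructions, this proves $R\asymp\min\{\Pi,\Gamma\}$ and Part 2.

\subsection*{Part 1}

Again take $\calE=\{N\ge m\}$, and fix $\eps\in(0,1)$. Now $R=o(\Gamma)$, so $\E_\nu T=o(k^2)$ for every fixed $\gamma$. Thus $n^2p_{a,b}\ge(1-o(1))m$ for $a,b\le(1-\eps)n$. Let $\chi\in[0,1]$ be the limit of $\log(m/\mu)/L$.

If $\chi=0$, take $\gamma=1/2$. Then $mL^7\Delta_\gamma=o(\mu)$ by Lemma \ref{lem:geo}(1), and \eqref{master} gives $R\ge(1-\eps)^2(1-o(1))\Pi$.

If $\chi>0$, choose $\gamma$ by Lemma \ref{lem:geo}(2), with $\eps\chi/2$ in place of $\eps$. Then $n^2q_{a,b}\le\mu(m/\mu)^\eps$, and \eqref{master} gives $R\ge(1-\eps)^3(1-o(1))\Pi$.

Letting $\eps\to0$ proves Part 1.

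\subsection*{Part 3}

Call a block $\calI\times\calJ$ \emph{good} if it has the two stated properties. We first show that, for a sufficiently small $\eta=\eta(\eps_0)>0$,
\begin{equation}\label{block}
T\le(1+\eta)k^2\ \text{ and }\ M\ge(1-\eta)k^2\quad\Longrightarrow\quad\text{a good block exists.}
\end{equation}
For $i>a$ and $j>b$, put $x_i=\varphi(\bU_i)/(\gamma\kappa)$ and $y_j=\psi(\bV_j)/(\gamma\kappa)$. Then $\sum_{i,j}x_iy_j\le T$, and the sum of $x_iy_j-1$ over heavy dots is at most $2\eta k^2$. So the set $F$ of dots with $1<x_iy_j\le1+\sqrt\eta$ has at least $(1-3\sqrt\eta)k^2$ elements.

Under the product probability measure proportional to $x_iy_j$, the set $F$ has mass at least $1-4\sqrt\eta$. It therefore has sections $\calI=\{i:(i,j_0)\in F\}$ and $\calJ=\{j:(i_0,j)\in F\}$, each of marginal mass at least $1-4\sqrt\eta$. The complement of $\calI\times\calJ$ has mass at most $8\sqrt\eta$, so it contains at most $8\sqrt\eta\,T$ cells of $F$. Thus $\calI\times\calJ$ contains at least $(1-C\sqrt\eta)k^2$ cells of $F$.

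The numbers $x_i$, $i\in\calI$, agree up to a factor $1+\sqrt\eta$, and so do the numbers $y_j$, $j\in\calJ$. Since the block meets $F$, we have $x_iy_j\ge(1+\sqrt\eta)^{-2}$ throughout it. Hence $|\calI||\calJ|\le(1+\sqrt\eta)^2T$, which proves \eqref{block}.

Now let $\calE$ be the event that $N\ge m$ and no good block exists. Choose $\eps\in(0,1/2)$ with
\[
\Big(\frac{1+2\eps}{1-\eps}\Big)^2\le1+\eta,\qquad1-\eta<(1-\eps)^3,
\]
and let $\gamma=1-\eps$. Suppose that $R_\calE\le(1+\eps)\Gamma$ along a subsequence, and let $a,b\le\eps n$. If $T>(1+\eta)k^2$, then $S>(1+2\eps)\Gamma$, and so $S\le C(S-R_\calE)_+$. By Lemma \ref{lem:key}, this case contributes $o(k^2)$ to $\E_\nu T$.

It follows from \eqref{heavy} and \eqref{block} that $\E_\nu M\le(1-\eta+o(1))k^2$. Then \eqref{pbound} and \eqref{star} give $R_\calE\ge c\Pi$, which contradicts $\Gamma=o(\Pi)$. Therefore $\pr_0(\calE)\le e^{-(1+\eps)\Gamma}=o(e^{-R})$, and the proof is complete.

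\section*{Appendix B - Proof of Lemma \ref{lem:geo}}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}

The following inequality is the reason why two caps of different heights are never better than a single cap.

\begin{lemma}\label{lem:ineq}
If $s,t\in(0,1)$ and $\lambda\le A(st)/2$, then
\[
(A(s)-\lambda)(A(t)-\lambda)\ge\big(A(\sqrt{st})-\lambda\big)^2 .
\]
\end{lemma}

\begin{proof}
By homogeneity we may take $A(s)=\sum_{i\ge1}s^{2i}/i$. Write $s^2=re^z$ and $t^2=re^{-z}$, where $r=st$, and put $c_i=\cosh(iz)-1$. Then
\begin{align*}
A(s)+A(t)-2A(\sqrt r)&=2\sum_{i\ge1}\frac{r^ic_i}i\ge0,\\
A(s)A(t)-A(\sqrt r)^2&=2\sum_{i,j\ge1}\frac{r^{i+2j}c_i}{j(i+j)}.
\end{align*}
So the difference between the two sides of the claim is nonincreasing in $\lambda$. At $\lambda=\frac12\sum_jr^{2j}/j$, it equals
\[
\sum_{i,j\ge1}\frac{r^{i+2j}c_i\,(i-j)}{ij(i+j)}=\sum_{i>j\ge1}\frac{r^{i+j}(i-j)}{ij(i+j)}\,(c_ir^j-c_jr^i).
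\]
This is nonnegative, because $c_i\ge c_j\ge0$ and $r^j\ge r^i$ for $i>j$.
\end{proof}

\subsection*{Three Bounds on $D$}

Conditioning on either of the two points gives
\begin{equation}\label{D1}
D(u,v)\le Qe^{\min\{u,v\}}.
\end{equation}
Next, given $z>0$, define $s,t\in(0,1)$ by $A(s)=u+z$ and $A(t)=v+z$. By \eqref{cap1}, a uniform point of a cap of measure $e^{-u}$ has its first coordinate outside $[-s,s]$ with probability at most $e^{-z}$. So, by \eqref{dec},
\begin{equation}\label{D2}
D(u,v)\le2e^{-z}+Q(d-1,\theta-st)\qquad\text{if }d\ge3\text{ and }st<\theta .
\end{equation}
Finally, let $\xi=\theta\sqrt{(u+2L)(v+2L)}$. We claim that, uniformly in $u,v$,
\begin{equation}\label{D3}
D(u,v)\le(1+o(1))Qe^{5\xi}\qquad\text{if }\theta_*=0 .
\end{equation}
This is trivial if $\xi\ge L/5$. Otherwise take $z=2L$. Since $A(s)\ge(d-1)s^2/2$ and $L\sim d\theta^2/2$,
\[
x:=st\le\frac{2\xi}{(d-1)\theta}\le\frac\theta2 .
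\]
By \eqref{cap2} and $d\theta^2\to\infty$,
\[
\frac{Q(d-1,\theta-x)}Q\le(1+o(1))\frac\theta{\theta-x}\,e^{A(\theta)-A(\theta-x)}\le(1+o(1))\,e^{2(d-1)\theta x}\le(1+o(1))\,e^{4\xi}.
\]
Together with \eqref{D2}, this proves \eqref{D3}.

In the rest of this appendix, $w(u)w(v)\le\gamma^2\kappa^2$.

\subsection*{Part 1}

If $\theta_*=1$, then $A(\sqrt\theta)\sim A(\theta)$, so $\kappa+\ell\sim L$. Since $\min\{u,v\}\le\ell+\gamma\kappa$, \eqref{D1} gives
\[
D(u,v)\le e^{-(1-\gamma)\kappa+o(L)}\le Q^c .
\]

Let $\theta_*<1$. By \eqref{D1} we may assume that $u,v\ge3L/4$, and then $w(u),w(v)\ge L/5$. Fix a small $\zeta>0$, put $\theta'=(1-\zeta)\theta$, and define $s,t$ with $z=\zeta L$. Below, $C$ does not depend on $\zeta$. Since $\theta$ is bounded away from $1$, \eqref{LA} and \eqref{orders} give
\[
A(\theta')\ge(1-C\zeta)L,\qquad A(\sqrt{\theta'})-\ell\ge(1-C\zeta)\kappa .
\]
Hence $\lambda=\min\{\ell,A(\theta')/2\}$ is at least $\ell-C\zeta L$. It follows that $0<A(s)-\lambda\le(1+C\zeta)w(u)$, and likewise for $t$ and $v$. If $st\ge\theta'$, Lemma \ref{lem:ineq} would give
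\[
(1+C\zeta)^2\gamma^2\kappa^2\ge(A(s)-\lambda)(A(t)-\lambda)\ge\big(A(\sqrt{\theta'})-\ell\big)^2\ge(1-C\zeta)^2\kappa^2,
\]
which is false for small $\zeta$. So $st<\theta'$, and \eqref{D2} and \eqref{cap1} yield
\[
D(u,v)\le2Q^\zeta+e^{-(d-2)\zeta^2\theta^2/2}\le Q^c .
\]

\subsection*{Part 2}

If $\min\{u,v\}\le2\ell+\eps L/2$, the claim follows from \eqref{D1} and \eqref{orders}. Otherwise $w(u)\ge u/2\ge\eps L/4$, and likewise for $v$. Then
\[
\xi\le(2+8/\eps)\,\gamma\theta\kappa\le C\gamma L,
\]
with $C$ independent of $\gamma$. If $\theta_*>0$, this is impossible for small $\gamma$, because $\xi\ge2\theta L$. If $\theta_*=0$ and $\gamma$ is small, \eqref{D3} gives $D(u,v)\le Q^{1-\eps}\le Q^{-\eps}\mu/m$.

\subsection*{Part 3}

If $\xi\ge1/L$, then $D(u,v)\le\Delta_\gamma\le\Delta_\gamma L^2\xi^2$. The case $\xi<1/L$ can occur for large $n$ only if $\theta_*=0$, and then \eqref{D3} gives $D(u,v)\le(1+o(1))Q$.

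\section*{Appendix C - Proof of Theorem \ref{thm:window}}
\renewcommand{\theequation}{C.\arabic{equation}}
\setcounter{equation}{0}

We may take $m$ to be an integer. The assumptions give $\Pi\asymp mL$, and \eqref{orders} gives $\Gamma\asymp\sqrt m\,L/\theta$. Hence $m\theta^2\asymp1$, $L\sim d\theta^2/2$, and $d\asymp mL$. Both entries of the minimum have order $d$, and $n+m=o(d)$.

For $s\ge0$, put $u=(1+\sqrt{1+4s^2})/2$, and let $z\in[0,1)$ solve $z/(1-z^2)=s$. Then $u^2-s^2=u=1/(1-z^2)$, and
\begin{equation}\label{Gid}
G(4s^2)=2u-2-\log(u^2-s^2)=2zs+\log(1-z^2).
\end{equation}

\subsection*{Upper Bound on $R$}

Appendix A gives $R\le(1+o(1))\Pi$. For the other entry, fix $\eps>0$, and let $t=\lceil(1+\eps)\sqrt m\rceil$ and $s=(1+\eps)t\theta$. Under $\pr'$, let each of the $d$ coordinate pairs of
\[
\Big(t^{-1/2}\sum_{i\le t}\bX_i,\ \ t^{-1/2}\sum_{j\le t}\bY_j\Big)
\]
be independently centered Gaussian with variances $u$ and covariance $s$. All orthogonal directions remain independent standard Gaussians. By \eqref{Gid}, $\KL(\pr'\|\pr_0)=\frac d2G(4s^2)$.

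For $i,j\le t$, the coordinate pairs of $(\bX_i,\bY_j)$ are IID, with variances $1+O(1/t)$ and covariance $(1+\eps)\theta$. Since $d\theta^2\to\infty$, Chebyshev's inequality shows that $(i,j)$ is a dot with probability tending to one. Markov's inequality then gives $\pr'\{N\ge m\}\to1$. Apply \eqref{com} and let $\eps\to0$.

\subsection*{Lower Bound on $R$}

Fix a small $\eps>0$. Let $F$ be a set of $m$ cells, with row sums $r_i$ and column sums $c_j$. Let $F_1$ consist of its cells with $r_ic_j>\eps m$, and let $F_2$ consist of the others. Denote their sizes by $m_1,m_2$, and identify sets of cells with $0$--$1$ matrices.

There are at most $4^{n+m}$ choices of the row and column sums. Given these, at most $m/\eps$ cells of the whole table satisfy $r_ic_j>\eps m$. So the number of sets $F$ with given $m_1,m_2$ is at most
\begin{equation}\label{count}
4^{n+m}\,2^{m/\eps}\binom{n^2}{m_2}\le e^{o(d)}\Big(\frac{n^2}m\Big)^{m_2}.
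\end{equation}

For unit vectors $x,y\in\mathbb{R}^n$, the Cauchy--Schwarz inequality gives
\[
\sum_{(i,j)\in F_2}|x_iy_j|\le\sqrt{\eps m}\sum_{(i,j)\in F_2}\frac{|x_i|}{\sqrt{r_i}}\frac{|y_j|}{\sqrt{c_j}}\le\sqrt{\eps m}.
\]
So $F_2$ has operator norm at most $\sqrt{\eps m}$, and its Schatten $4$-norm satisfies $\|F_2\|_4^4\le\eps m^2$.

Take $z$ as in \eqref{Gid} with $s=\theta\sqrt{m_1}$. It is bounded away from $1$. Put
\[
\Theta=\frac z{\sqrt{m_1}}F_1+\theta F_2,
\]
omitting the first term if $m_1=0$. Its Schatten norms satisfy $\|\Theta\|_2^2=z^2+\theta^2m_2$, and $\|\Theta\|_{2j}\le z+C\eps^{1/4}$ for $j\ge2$. For small $\eps$ it follows that
\[
-\log\det(\mathrm{Id}-\Theta\Theta^\tr)=\sum_{j\ge1}\frac{\|\Theta\|_{2j}^{2j}}j\le\theta^2m_2-\log(1-z^2)+C\eps^{1/4},
\]
with $C$ independent of $\eps$.

The set $F$ involves at most $2m$ vectors. Their lengths are independent of each other and of the directions, and each length exceeds $\sqrt d$ with probability at least $1/3$. Also,
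\[
\E_0\exp\Big\{\sum_{i,j}\Theta_{ij}\bX_i^\tr\bY_j\Big\}=\det(\mathrm{Id}-\Theta\Theta^\tr)^{-d/2}.
\]
The Chernoff bound and \eqref{Gid} therefore give
\begin{align*}
\pr_0\{\text{all cells of }F\text{ are dots}\}
&\le9^m\,\pr_0\{\bX_i^\tr\bY_j\ge d\theta\text{ for all }(i,j)\in F\}\\
&\le9^m\,e^{-d\theta(z\sqrt{m_1}+\theta m_2)}\det(\mathrm{Id}-\Theta\Theta^\tr)^{-d/2}\\
&\le\exp\Big\{-\frac d2G(4\theta^2m_1)-m_2L+C\eps^{1/4}d+o(d)\Big\}.
\end{align*}
Summing over $F$ by means of \eqref{count},
\[
R\ge\min_{m_1+m_2=m}\Big\{\frac d2G(4\theta^2m_1)+m_2\log\frac m\mu\Big\}-C\eps^{1/4}d-o(d).
\]
The derivative $G'(x)=1/(2+2\sqrt{1+x})$ is decreasing, so the minimum is attained at $m_1=0$ or $m_1=m$. Since $\Pi\sim m\log(m/\mu)$, letting $\eps\to0$ completes the proof.

\section*{Appendix D - Proof of Theorem \ref{thm:clean}}

If $N^\circ\ge m$, then some $m$ dots lie in distinct rows and distinct columns. Such cells are independent under $\pr_0$, so
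\[
\pr_0\{N^\circ\ge m\}\le\binom nm^2m!\,Q^m\le(e\mu/m)^m .
\]

Take $\theta=\rho-d^{-1/4}$. The normalized inner product of a matched pair is $\rho+O(d^{-1/2})$ in probability, so $P\to1$. By \eqref{cap1}, $L\sim\mathsf I$, and hence $nQ\to0$. Under the alternative, each unmatched cell is a dot with probability $Q$. So a matched cell fails to be counted in $N^\circ$ with probability at most $\eta=1-P+2nQ\to0$.

With $m=\lceil(1-\sqrt\eta)n\rceil$, Markov's inequality gives $P_{\rm MD}\le\sqrt\eta$. The first claim gives
\[
-\log P_{\rm FA}\ge m\log\frac m{en^2Q}\sim n(\mathsf I-\log n).
\]

For the converse, let $\pr_1$ be the alternative with a uniformly random permutation, and let $\Lambda_{ij}$ be the likelihood ratio of correlation against independence for $(\bX_i,\bY_j)$. Then
\[
\frac{d\pr_1}{d\pr_0}=\frac1{n!}\sum_\pi\prod_i\Lambda_{i\pi(i)}\le\frac1{n!}\prod_i\sum_j\Lambda_{ij}.
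\]
By symmetry, we may compute the expected logarithm under the identity permutation. There, $\E[\Lambda_{1j}|\bX_1,\bY_1]=1$ for $j\ne1$, while $\log\Lambda_{11}$ has mean $\mathsf I\ge\log n$ and variance $O(d)$. By Jensen's inequality,
\[
\KL(\pr_1\|\pr_0)\le n\,\E\log(\Lambda_{11}+n)-\log n!\le n\big(\mathsf I-\log n+O(\sqrt d)\big).
\]
Since $\mathsf I-\log n\asymp d$, the converse follows by applying \eqref{com} to the event that the test accepts the alternative.

\section*{Appendix E - Proofs of Corollaries \ref{cor:det} and \ref{cor:rgg}}

\subsection*{Corollary \ref{cor:det}}

In both parts $m\asymp n$ and $\mu=o(m)$, so \eqref{ass} holds. By \eqref{LA} and \eqref{orders},
\[
\Gamma\sim\sqrt m\,\Big((d-1)\log\frac1{1-\theta}-\log n\Big),\qquad\frac\Gamma\Pi\asymp\frac L{\theta\sqrt n\,\log(m/\mu)} .
\]
In Part 1 the ratio tends to zero, because $L=\log(m/\mu)+\log n+O(1)$, and we have $d\to\infty$. Theorem \ref{thm:main} gives the claim.

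In Part 2, $\Pi\sim(\tau-1)m\log n$, and $\theta^2\asymp\min\{1,L/d\}$ by \eqref{LA}. So
\[
\frac\Gamma\Pi\asymp\sqrt{\frac{\max\{d,\log n\}}{n\log n}} .
\]
If $d\gg\log n$, then $\theta^2\sim2\tau\log n/d$ and $\Gamma\sim\sqrt m\,d\theta$. The four cases now follow from Theorems \ref{thm:main} and \ref{thm:window}.

\subsection*{Corollary \ref{cor:rgg}}

Add one point if $n$ is odd, and split the points uniformly at random into two halves. Each edge crosses the split with probability at least $1/2$. Hence, given the points, a fraction at least $(1-1/k')/2$ of the edges cross with probability at least $1/(2k')$. It follows that
\[
e^{-R'}\le2k'\,\pr_0\{N\ge m\},
\]
where the table has side $\lceil n/2\rceil$ and $m=(1-1/k')(1+\delta)\mu'/2$. For this table, $\mu\sim\mu'/2$, $k\sim k'/2$, $\Gamma\sim\Gamma'$, and $\Pi\asymp\mu'$. Since $\log k'=o(\min\{\mu',\Gamma'\})$, Theorem \ref{thm:main} gives both lower bounds on $R'$.

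For the upper bounds, apply the first construction of Appendix A to the $n$ points, with $r=(1+\eps)k'/n$. With probability tending to one, the selected points span $((1+\eps)^2+o(1))\delta\mu'$ edges and the others span $(1+o(1))\mu'$ edges. The relative entropy is at most $(1+\eps)(1+2\eps+o(1))\Gamma'$. Hence $R'\le(1+o(1))\Gamma'$.

The second construction, applied to two disjoint sets of $\lfloor n/2\rfloor$ points with $m=(1+\delta)\mu'$, gives $R'=O(\mu')$.

\end{document}
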